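\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\aA}{\mathbf{a}}
\newcommand{\bB}{\mathbf{b}}
\newcommand{\pP}{\mathbf{p}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bigOtil}{\widetilde{\mathcal{O}}}
\newcommand{\mnorm}[1]{\|#1\|_{\infty}}

\begin{document}

\begin{center}
{\bf\LARGE On Robust Optimal Transport: A Short Primal Proof\\[1mm] of the Sinkhorn Complexity Bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit the theorem of Le et al.\ that a Sinkhorn-type algorithm solves robust semi-constrained optimal transport on $n$ points to accuracy $\varepsilon$ in $\bigOtil(n^2/\varepsilon)$ time. We prove it in about a page, for the same algorithm and the same regularization parameter, by rewriting the update as an identity between Kullback--Leibler divergences and telescoping. The proof involves neither a dual optimum nor a contraction estimate, and its iteration count does not depend on the marginals. The same identity covers the case of two relaxed marginals. It also gives the complexity $\bigOtil(mn^2/\varepsilon)$ for the \textsc{RobustIBP} barycenter algorithm with any number $m$ of measures, which Le et al.\ proved for $m=2$ and left open for $m\ge3$.
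\end{abstract}

\section{Introduction}

Entropic regularization and the Sinkhorn algorithm~\cite{Cuturi} have made optimal transport (OT) practical on a large scale. For distributions on $n$ points, they reach accuracy $\varepsilon$ in $\bigOtil(n^2/\varepsilon^2)$ time~\cite{Dvurechensky}. If the data contain outliers, it is natural to replace a marginal constraint by a Kullback--Leibler (KL) penalty. The main theorem of Le, Nguyen, Nguyen, Pham, Bui and Ho~\cite[Theorem~1]{Le} says that the corresponding scaling algorithm then needs only $\bigOtil(n^2/\varepsilon)$ time.

Their proof builds on the analysis of unbalanced OT in~\cite{Pham} and has four stages. It characterizes the optimal dual potentials, bounds their $\ell_\infty$-norm, shows that the iterates contract towards them, and converts the dual error into a primal one. Fukunaga and Kasai~\cite{Fukunaga} gave a second proof, which keeps the dual convergence estimate and replaces the last stage by an entrywise comparison with the optimal entropic plan. Contraction also underlies the rates for unbalanced OT in~\cite{ChizatScaling,Sejourne}, and an entrywise comparison appears again in the recent primal bound of~\cite[Lemma~10]{Houry}.

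A separate line of work regards the balanced Sinkhorn algorithm as mirror descent~\cite{Mishchenko,Leger,Aubin}, and our idea comes from there. The closest precedents are due to Aubin-Frankowski, Korba and L\'eger~\cite{Aubin}, who work directly with transport plans, and to Chizat~\cite[Section~2.2]{ChizatAnnealed}. Chizat shows that \emph{annealed} Sinkhorn, a different algorithm whose temperature changes at each step, is online mirror descent on unregularized semi-relaxed objectives. Our one-step inequality and its weighted summation are instances of the standard three-point argument for relatively smooth and relatively strongly convex functions~\cite{Chen,Bauschke,Lu}. What we add is the observation that the damped, fixed-temperature iterations of~\cite{Le} have exactly this structure. All that we need is proved below.

\textbf{Our Contribution:} We obtain the following.
\begin{itemize}
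\item[(1)] \textbf{On robust optimal transport,} we prove the main theorem of~\cite{Le} without any of the four stages above. The only facts used are that KL is non-negative and that the entropy of a plan lies in $[0,2\log n]$. The final complexity estimates in~\cite{Le,Fukunaga} assume that a quantity containing $\mnorm{\log\aA}$ and $\mnorm{\log\bB}$, where $\aA,\bB$ are the marginals, is dominated by the scaled cost. We need no such assumption.
\item[(2)] \textbf{On the robust barycenter problem,} we average the same identity over the $m$ measures. This yields the complexity $\bigOtil(mn^2/\varepsilon)$ for \textsc{RobustIBP} for every $m\ge2$.
\end{itemize}

\textbf{Organization:} Section~\ref{sec:background} recalls the transport problems. Section~\ref{sec:rot} states the main theorem and its two-sided analogue, Section~\ref{sec:bary} treats barycenters, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:rsot} contains the complete proof of the main theorem. Appendices~\ref{app:rot} and~\ref{app:bary} prove the two further results.

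\textbf{Notation:} We assume $n\ge2$ and write $\one$ for the all-ones vector in $\RR^n$. Logarithms, exponentials and the norms $\|\cdot\|_1$, $\mnorm{\cdot}$ are taken entrywise, and $0\log0=0$. A \emph{plan} is a matrix $X\in\RR_+^{n\times n}$ with $\|X\|_1=1$. Its entropy is $H(X)=-\langle X,\log X\rangle\in[0,2\log n]$; the convention in~\cite{Le} adds the constant $1$. For two probability vectors or two plans, $\KL(x\|y)=\langle x,\log x-\log y\rangle\ge0$. Time is counted in arithmetic operations, including $\exp$ and $\log$. The constants in $\bigO$ are absolute, while $\bigOtil$ hides logarithmic factors and treats the penalty parameter and the size of the costs as fixed.

\section{Background on Robust Optimal Transport}
\label{sec:background}

Fix a cost matrix $C\in\RR_+^{n\times n}$, a penalty $\tau>0$ and probability vectors $\aA,\bB\in\RR^n$. As in~\cite{Le}, the algorithms take the logarithms of $\aA$ and $\bB$, so their entries are assumed positive.

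\textbf{Robust Semi-constrained Optimal Transport (RSOT):} The column marginal is imposed and the row marginal is penalized:
\begin{equation}\label{eq:rsot}
\min_{X\in\RR_+^{n\times n},\ X^\top\one=\bB}\ f(X):=\langle C,X\rangle+\tau\KL(X\one\|\aA).
\end{equation}

\textbf{Robust Unconstrained Optimal Transport (ROT):} Every plan is feasible and both marginals are penalized:
\begin{equation}\label{eq:rot}
\min_{X\in\RR_+^{n\times n},\ \|X\|_1=1}\ f_{\rm rot}(X):=f(X)+\tau\KL(X^\top\one\|\bB).
\end{equation}
The plan $\aA\bB^\top$ shows that both optimal values are at most $\mnorm{C}$.

\begin{definition}[\textbf{$\varepsilon$-approximation}]
An $\varepsilon$-approximation for a minimization problem is a feasible point whose objective value exceeds the minimum by at most $\varepsilon$.
\end{definition}

\section{Computational Complexity of Discrete Robust Optimal Transport}
\label{sec:rot}

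\subsection{Robust Semi-constrained Optimal Transport}

For $\eta>0$, let $B(u,v)_{ij}:=e^{(u_i+v_j-C_{ij})/\eta}$. The \textsc{Robust-SemiSinkhorn} algorithm~\cite[Algorithm~1]{Le} starts from $u^0=v^0=0$, performs the \emph{sweeps}
\begin{align}
u^{t+1}&=\frac{\eta\tau}{\eta+\tau}\Big[\frac{u^t}{\eta}+\log\aA-\log\big(B(u^t,v^t)\one\big)\Big],\label{eq:u}\\
v^{t+1}&=\eta\Big[\frac{v^t}{\eta}+\log\bB-\log\big(B(u^{t+1},v^t)^\top\one\big)\Big]\label{eq:v}
\end{align}
for $t=0,\dots,T-1$, and returns $B(u^T,v^T)$. One sweep is two iterations in the numbering of~\cite{Le}. The analysis there also stops after an even number of iterations, so that the output is feasible.

\begin{theorem}\label{thm:rsot}
Let $\varepsilon>0$, $U=\max\{3\log n,\varepsilon/\tau\}$ and $\eta=\varepsilon/U$. After any number
\[
T\ \ge\ T_0:=\Big(1+\frac{\tau}{\eta}\Big)\log\Big(3+\frac{3\mnorm{C}}{\varepsilon}\Big)
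\]
of sweeps, \textsc{Robust-SemiSinkhorn} returns an $\varepsilon$-approximation for~\eqref{eq:rsot}. For $T=\lceil T_0\rceil$, it takes time
\begin{equation}\label{eq:time}
\bigO\Big(n^2\Big(1+\frac{\tau\log n}{\varepsilon}\Big)\log\Big(2+\frac{\mnorm{C}}{\varepsilon}\Big)\Big).
\end{equation}
In particular, once $\varepsilon\le\min\{\tau,\tau^2\mnorm{C},\mnorm{C}/9\}$, the time is
\begin{equation}\label{eq:timeLe}
\bigO\Big(\frac{\tau n^2}{\varepsilon}\log n\Big[\log\Big(\frac{\tau\mnorm{C}}{\varepsilon}\Big)+\log\log n\Big]\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
Let $g=f-\eta H$, and let $X^t$ be $B(u^t,v^t)$ normalized to mass one. Averaging the update~\eqref{eq:u} against a feasible plan $Y$ gives an identity between KL divergences, from which
\[
g(X^{t+1})-g(Y)\le\tau\KL(Y\|X^t)-(\tau+\eta)\KL(Y\|X^{t+1}).
\]
The choice $Y=X^t$ shows that $g$ does not increase along the sweeps. For an optimal $Y$, the right-hand side telescopes with the weights $(1+\eta/\tau)^t$. Returning from $g$ to $f$ costs at most $2\eta\log n$. Appendix~\ref{app:rsot} gives every step.
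\end{proof}

\begin{remark}\label{rem:strength}
The bound~\eqref{eq:timeLe} is the one stated in~\cite[Theorem~1]{Le}. It is a statement about small $\varepsilon$, since the expression is negative for large $\varepsilon$. Nothing is lost outside the range given above: for all values of the parameters, $T_0$ is at most the explicit number of sweeps required by the proof in~\cite{Le} (see Appendix~\ref{app:compare}).
\end{remark}

\subsection{Robust Unconstrained Optimal Transport}

The \textsc{Robust-Sinkhorn} algorithm of~\cite{Le} keeps the initialization and~\eqref{eq:u}, replaces~\eqref{eq:v} by
\begin{equation}\label{eq:vrot}
v^{t+1}=\frac{\eta\tau}{\eta+\tau}\Big[\frac{v^t}{\eta}+\log\bB-\log\big(B(u^{t+1},v^t)^\top\one\big)\Big],
\end{equation}
and returns $B(u^T,v^T)$ normalized to mass one.

\begin{theorem}\label{thm:rot}
Let $\eta=\varepsilon/U$ with $U\ge\frac34+2\log n$. Then \textsc{Robust-Sinkhorn} returns an $\varepsilon$-approximation for~\eqref{eq:rot} whenever
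\[
T\ge\Big(1+\frac\tau\eta\Big)\log\Big[(1+3\log n)\Big(1+\frac{\mnorm{C}}{\varepsilon}\Big)\Big].
\]
\end{theorem}

The proof is in Appendix~\ref{app:rot}. The value of $U$ in~\cite[Theorem~3]{Le} satisfies the hypothesis and is $\bigO(\log n)$ for $\varepsilon\le\min\{1,\tau\}$, so the complexity $\bigOtil(n^2/\varepsilon)$ proved there follows.

\section{The Robust Barycenter Problem}
\label{sec:bary}

Let $\pP_1,\dots,\pP_m$ be positive probability vectors, let $C_1,\dots,C_m\in\RR_+^{n\times n}$, and let $\omega_1,\dots,\omega_m$ be positive weights with sum one. The robust semi-constrained barycenter problem is to minimize
\begin{equation}\label{eq:rsbp}
f_{\rm rsbp}(\mathbf X):=\sum_{i=1}^m\omega_i\big[\langle C_i,X_i\rangle+\tau\KL(X_i\one\|\pP_i)\big]
\end{equation}
over tuples $\mathbf X=(X_1,\dots,X_m)$ of plans with $X_1^\top\one=\dots=X_m^\top\one$. This common marginal is the barycenter.

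\subsection{\textsc{RobustIBP} Algorithm}

Let $B_i$ be the matrix $B$ formed with the cost $C_i$. The algorithm~\cite[Algorithm~2]{Le} starts from $u_i^0=v_i^0=0$. A sweep first applies~\eqref{eq:u} to each $u_i$, with $(\pP_i,B_i)$ in place of $(\aA,B)$, and then sets
\begin{equation}\label{eq:vbary}
v_i^{t+1}=\eta\Big(\sum_{k=1}^m\omega_k\ell_k-\ell_i\Big),\qquad\text{where}\quad
\ell_i:=\log\big(B_i(u_i^{t+1},v_i^t)^\top\one\big)-\frac{v_i^t}{\eta}.
\end{equation}
The output consists of the matrices $B_i(u_i^T,v_i^T)$, each normalized to mass one.

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:bary}
Let $m\ge2$ and $\eta=\varepsilon/U$ with $U\ge\frac34+2\log n$. Then \textsc{RobustIBP} returns an $\varepsilon$-approximation for~\eqref{eq:rsbp} whenever
\[
T\ge\Big(1+\frac\tau\eta\Big)\log\Big[(1+3\log n)\Big(1+\frac1\varepsilon\sum_{i=1}^m\omega_i\mnorm{C_i}\Big)\Big].
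\]
\end{theorem}

The proof is in Appendix~\ref{app:bary}.

\begin{remark}
The choice $U=\max\{2+2\log n,\,2\varepsilon,\,3\varepsilon\log(n)/\tau\}$ of~\cite[Theorem~2]{Le} is admissible, and a sweep costs $\bigO(mn^2)$. The total time is therefore $\bigOtil(mn^2/\varepsilon)$ for every $m$. The restriction to $m=2$ in~\cite{Le} comes from the $\ell_\infty$ estimate for~\eqref{eq:vbary}, which our proof does not use.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

One identity for the damped update~\eqref{eq:u} gives the complexity bounds of~\cite{Le} for RSOT, ROT and robust barycenters, the last for any number of measures. The argument controls objective values. We make no claim about the conjecture in~\cite{Le} on the precise $\ell_\infty$ rate of the dual variables of \textsc{RobustIBP} for $m\ge3$, which the complexity bound no longer requires.

\appendix

\section{Robust Semi-Constrained Optimal Transport: Omitted Proofs}
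\label{app:rsot}

Put $g:=f-\eta H$, $Z_t:=\|B(u^t,v^t)\|_1$ and $X^t:=B(u^t,v^t)/Z_t$. For a plan $Y$, define
\[
D_t(Y):=\KL(Y\|X^t),\qquad E_t(Y):=\KL(Y\|X^t)-\KL(Y\one\|X^t\one).
\]
The quantity $E_t(Y)$ is the average, with weights $(Y\one)_i$, of the KL divergences between the normalized $i$-th rows of $Y$ and of $X^t$. Since KL is non-negative,
\begin{equation}\label{eq:ED}
0\le E_t(Y)\le D_t(Y).
\end{equation}

\subsection{A Useful Lemma}

The lemma uses only the update~\eqref{eq:u}, so it holds however $v^{t+1}$ is chosen.

\begin{lemma}\label{lem:identity}
Let $t\ge0$ and $w^t:=[(\tau+\eta)v^{t+1}-\tau v^t]/\eta$. Every plan $Y$ satisfies
\begin{equation}\label{eq:identity}
g(Y)+\tau E_t(Y)-(\tau+\eta)D_{t+1}(Y)=\langle w^t,Y^\top\one\rangle-(\tau+\eta)\log Z_{t+1}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Write $B^t=B(u^t,v^t)$. The update~\eqref{eq:u} says that $[(\tau+\eta)u^{t+1}-\tau u^t]/\eta=\tau\log\aA-\tau\log(B^t\one)$. By the definition of $B$, therefore,
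\[
(\tau+\eta)\log B^{t+1}_{ij}-\tau\log B^t_{ij}=\tau\log\frac{\aA_i}{(B^t\one)_i}+w^t_j-C_{ij}.
\]
Substitute $B^t=Z_tX^t$ and $B^{t+1}=Z_{t+1}X^{t+1}$. The factor $Z_t$ cancels, and we get
\[
C_{ij}+\tau\log\frac{(X^t\one)_i}{\aA_i}-\tau\log X^t_{ij}+(\tau+\eta)\log X^{t+1}_{ij}=w^t_j-(\tau+\eta)\log Z_{t+1}.
\]
Multiply by $Y_{ij}$ and sum over $i,j$. The result is~\eqref{eq:identity}, because
\[
\sum_i(Y\one)_i\log\frac{(X^t\one)_i}{\aA_i}=\KL(Y\one\|\aA)-\KL(Y\one\|X^t\one)
\]
and $\langle Y,\log X^s\rangle=-H(Y)-D_s(Y)$ for $s=t,t+1$.
\end{proof}

\subsection{Detailed Proof of Theorem~\ref{thm:rsot}}
\label{app:main}

\paragraph{Upper bound for one sweep.}
The update~\eqref{eq:v} rescales the columns to have sums $\bB$. Hence, for $t\ge1$, the matrix $X^t=B(u^t,v^t)$ is feasible. The right-hand side of~\eqref{eq:identity} takes the same value at every feasible $Y$, so the left-hand side does too. By~\eqref{eq:ED}, the left-hand side is at least $g(X^{t+1})$ at the point $X^{t+1}$, and at most $g(Y)+\tau D_t(Y)-(\tau+\eta)D_{t+1}(Y)$ at any point $Y$. With $\rho:=1+\eta/\tau$, this gives
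\begin{equation}\label{eq:step}
g(X^{t+1})-g(Y)\le\tau\big[D_t(Y)-\rho D_{t+1}(Y)\big]\qquad\text{for all feasible $Y$ and all $t\ge0$.}
\end{equation}

\paragraph{Upper bound of $g(X^T)-g(Y)$.}
Taking $Y=X^t$ in~\eqref{eq:step} shows that $g(X^{t+1})\le g(X^t)$ for $t\ge1$. For $0\le t<T$, we may therefore replace $g(X^{t+1})$ by $g(X^T)$ in~\eqref{eq:step}. Multiply by $\rho^t$ and sum over these $t$. The right-hand side telescopes to $\tau[D_0(Y)-\rho^TD_T(Y)]\le\tau D_0(Y)$, and $\sum_{t<T}\rho^t=\tau(\rho^T-1)/\eta$. Thus
\[
g(X^T)-g(Y)\le\frac{\eta D_0(Y)}{\rho^T-1}.
\]

\paragraph{Upper bound of $f(X^T)-f(Y)$.}
Since $X^0=e^{-C/\eta}/Z_0$ and $Z_0\le n^2$, we have
\begin{equation}\label{eq:init}
\eta D_0(Y)=\langle C,Y\rangle-\eta H(Y)+\eta\log Z_0\le\langle C,Y\rangle+2\eta\log n.
\end{equation}
Moreover, $\langle C,Y\rangle\le f(Y)$, and $f-g=\eta H$ takes values in $[0,2\eta\log n]$. Hence
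\begin{equation}\label{eq:rate}
f(X^T)-f(Y)\le2\eta\log n+\frac{f(Y)+2\eta\log n}{\rho^T-1}.
\end{equation}
Let $Y$ be optimal, so that $f(Y)\le\mnorm{C}$. The choice of $\eta$ gives $2\eta\log n\le2\varepsilon/3$. Since $\log\rho\ge1-1/\rho=(1+\tau/\eta)^{-1}$, every $T\ge T_0$ satisfies $\rho^T-1\ge2+3\mnorm{C}/\varepsilon$. The fraction in~\eqref{eq:rate} is then at most $\varepsilon/3$, and $X^T$ is an $\varepsilon$-approximation.

\paragraph{The complexity of the algorithm.}
A sweep costs $\bigO(n^2)$, and $\tau/\eta=\max\{3\tau\log(n)/\varepsilon,1\}$. This proves~\eqref{eq:time}. To put it in the form~\eqref{eq:timeLe}, let $x=\mnorm{C}/\varepsilon$. In the stated range we have $\tau/\varepsilon\ge1$, $x\ge9$ and $\tau x\ge\sqrt x$. Since $\log\log n\ge-\frac14\log9$, it follows that $\log(\tau x)+\log\log n\ge\frac14\log x\ge\frac18\log(2+x)$, which gives~\eqref{eq:timeLe}. \qed

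\subsection{Comparison of the Iteration Counts}
\label{app:compare}

This subsection only justifies Remark~\ref{rem:strength}. The proof in~\cite[Appendix~B]{Le} requires at least
\[
\Big(1+\frac\tau\eta\Big)\log\frac{3\tau R\,[2(\eta+\tau)+3R(2\tau+\eta)]}{\eta^2\log n}
\]
sweeps, where $R=\max\{\mnorm{\log\aA},\mnorm{\log\bB}\}+\max\{\log n,\mnorm{C}/\eta-\log n\}$. As $\mnorm{\log\aA}\ge\log n$, we have $R\ge\max\{2\log n,\mnorm{C}/\eta\}\ge\max\{1,\mnorm{C}/\varepsilon\}$. As $\tau\ge\eta$, the argument of the logarithm is at least $18R^2/\log n\ge36R\ge3+3\mnorm{C}/\varepsilon$. So this count is at least $T_0$.

\section{Robust Unconstrained Optimal Transport: Omitted Proofs}
\label{app:rot}

The derivation of~\eqref{eq:rate} in Appendix~\ref{app:main} used only the following properties of the functions $f,g,D_t,E_t$ on the feasible set:
\begin{itemize}
\item[(a)] for $t\ge1$, the iterate $X^t$ is feasible and $D_t(X^t)=0$;
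\item[(b)] for $t\ge0$, we have $0\le E_t\le D_t$, and $g+\tau E_t-(\tau+\eta)D_{t+1}$ is constant;
\item[(c)] $\eta D_0\le f+2\eta\log n$ and $0\le f-g\le2\eta\log n$.
\end{itemize}

\begin{lemma}\label{lem:general}
Suppose that {\rm(a)--(c)} hold, that $\min f\le c$ with $c\ge0$, and that $\eta=\varepsilon/U$ with $U\ge\frac34+2\log n$. Then $X^T$ is an $\varepsilon$-approximation whenever $T\ge(1+\tau/\eta)\log[(1+3\log n)(1+c/\varepsilon)]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
By~\eqref{eq:rate}, it suffices that
\[
\rho^T\ge\frac{c+\varepsilon}{\varepsilon-2\eta\log n}=\Big(1+\frac{2\log n}{U-2\log n}\Big)\Big(1+\frac c\varepsilon\Big).
\]
The first factor is at most $1+3\log n$, and $\log\rho\ge(1+\tau/\eta)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rot}]
Let $q^t$ be the probability vector with $q^t_j$ proportional to $\bB_je^{-v^t_j/\tau}$. Then $q^0=\bB$. By~\eqref{eq:vrot}, the $j$-th column sum of $B(u^{t+1},v^{t+1})$ is $\bB_je^{-v_j^{t+1}/\tau}$, so $q^t=(X^t)^\top\one$ for $t\ge1$.

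Put $K_t(Y):=\frac\tau\eta\KL(Y^\top\one\|q^t)$. Up to terms that do not depend on the plan $Y$, we have $\langle v^t,Y^\top\one\rangle=\eta K_t(Y)-\tau\KL(Y^\top\one\|\bB)$, and therefore
\[
\langle w^t,Y^\top\one\rangle=(\tau+\eta)K_{t+1}(Y)-\tau K_t(Y)-\tau\KL(Y^\top\one\|\bB)+\text{const}.
\]
Inserting this into~\eqref{eq:identity} and using~\eqref{eq:ED} proves (b) for the functions $f_{\rm rot}$, $f_{\rm rot}-\eta H$, $D_t+K_t$ and $E_t+K_t$. Property (a) holds because $K_t(X^t)=0$ for $t\ge1$. Property (c) follows from~\eqref{eq:init}, the equality $\eta K_0(Y)=\tau\KL(Y^\top\one\|\bB)$ and the range of $H$. Now apply Lemma~\ref{lem:general} with $c=\mnorm{C}$.
\end{proof}

\section{Robust Semi-Constrained Barycenter: Omitted Proofs}
\label{app:bary}

\begin{proof}[Proof of Theorem~\ref{thm:bary}]
For each $i$, form the functions $f,g,D_t,E_t$ of Appendix~\ref{app:rsot} from $(C_i,\pP_i,u_i^t,v_i^t)$ and evaluate them at $Y_i$. Their averages with weights $\omega_i$ are four functions of the tuple $\mathbf Y=(Y_1,\dots,Y_m)$, the first of which is $f_{\rm rsbp}$. We check (a)--(c) for these averages.

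By~\eqref{eq:vbary}, the vector of column sums of $B_i(u_i^{t+1},v_i^{t+1})$ is $\exp(\ell_i+v_i^{t+1}/\eta)=\exp(\sum_k\omega_k\ell_k)$, which does not depend on $i$. The normalized iterates are therefore feasible for $t\ge1$, and (a) holds.

Next, $\sum_i\omega_iv_i^t=0$ for all $t\ge0$, so $\sum_i\omega_iw_i^t=0$. For a feasible tuple, the marginals $Y_i^\top\one$ coincide, and hence $\sum_i\omega_i\langle w_i^t,Y_i^\top\one\rangle=0$. Averaging~\eqref{eq:identity} and~\eqref{eq:ED} over $i$ now gives (b). Averaging~\eqref{eq:init} and the bounds on $H$ gives (c).

Finally, the feasible tuple $Y_i=\pP_i\one^\top/n$ shows that $\min f_{\rm rsbp}\le\sum_i\omega_i\mnorm{C_i}$. Lemma~\ref{lem:general} completes the proof.
\end{proof}

\end{document}
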